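# Keeping almost all degrees of freedom in learning VC classes

Claude

*Autonomous unpublished manuscript*

**Abstract**

An example is a *pivot* of a learning algorithm if deleting it from the sample, with the random seed held fixed, changes the hypothesis. The remaining examples are the degrees of freedom of the sample. We bound the expected number of pivots of randomised, computationally unrestricted algorithms for boolean classes of Vapnik–Chervonenkis dimension $d$, in the realisable setting. Every such class has a consistent algorithm with $O(d(\log\log m)^2)$ expected pivots on every sample of size $m$. Without consistency, $4d$ expected pivots suffice for PAC learning at all sample sizes, and some classes need $d/4$. For algorithms whose hypotheses must lie in the class we determine the price of accuracy. In the worst case over classes, expected error of order $m^{\gamma-1}$, with $0<\gamma<1$, takes between $d/\gamma-d$ and $d/\gamma+d$ pivots. Algorithms that output small networks of concepts reach the same rate with $O(d\log^2(2/\gamma))$ pivots.

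*Keywords:* Computational learning; Degrees of freedom; Average sensitivity; Stable compression; Proper learning

## 1. Introduction

Given 10 000 labelled points in the plane, the smallest axis-parallel rectangle around the positive ones rests on at most four of them. Any one of the other 9996 could be struck off with no effect on the answer. Suppose instead that the concept is one unknown point out of 10 001, and that the sample lists the other 10 000 as negative. An algorithm that must name a point consistent with its data now depends, for some target, on at least 5000 examples. Yet the second class has the smaller Vapnik–Chervonenkis (VC) dimension.

Apolloni and Malchiodi [3] proposed to analyse learning by counting the sample points that hold the hypothesis in place. They called the number of the other points the degrees of freedom of the sample. They argued that the number of points used up is comparable to the VC dimension, and that a learner may gain degrees of freedom by using hypotheses outside the concept class. They also related this count to the accuracy required.

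We study these three questions for an operational version of their count. A *pivot* is an example whose deletion changes the output. This definition applies to any algorithm and does not involve the sentry functions of [3], none of whose results we use. Divided by the sample size, the expected number of pivots is the probability that deleting a random example alters the model. It is thus a form of average sensitivity [21], related to the stability used for exact unlearning [20].

The usual source of algorithms with few pivots is stable sample compression [7], which achieves $O(d)$ for half-spaces and some other classes of dimension $d$. For arbitrary classes, stable schemes can need $\Omega(d^2)$ examples [5,12], even when randomised [12]. An exponential lower bound, due to Wu, is reported in [22]. Even without stability, the best published compression sizes are $O(d\log m)$ [10] and $O(d^2\log^2d)$ [8]. Exponential weighting [17], the standard way of making a choice insensitive, gives order $d\log m$ pivots. We know of no better general bound in the literature.

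Counting pivots in expectation over the seed, on the worst realisable sample, we prove the following.

- Every class has a consistent algorithm with $O(d(\log\log m)^2)$ pivots (Theorem 2). No consistent algorithm can stay below $d/2$ (Fact 1).
- The number of pivots needed for PAC learning is $\Theta(d)$ in the worst case over classes, independently of the accuracy (Theorems 1 and 3).
- For proper algorithms, the error rate $m^{\gamma-1}$ costs $d/\gamma$ pivots in the worst case, up to an additive $d$ (Corollary 1).
- Leaving the class reduces this cost to $O(d\log^2(2/\gamma))$ (Theorem 2).

We do not know whether the factor $(\log\log m)^2$ is necessary.

Section 2 defines pivots and collects the tools. Section 3 constructs the algorithms, first inside the class and then through networks of concepts. Section 4 proves the lower bounds, and Section 5 lists what remains open.

## 2. Pivots of learning algorithms

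Throughout, $\mathbf C$ is a class of functions from a set $\mathbf X$ to $\{0,1\}$, with VC dimension at most $d$, where $d\ge1$.

**Definition 1.** A *sample* is a finite sequence $S=((x_1,y_1),\dots,(x_m,y_m))$ in $\mathbf X\times\{0,1\}$, and $S^{-i}$ is $S$ without its $i$th term. The sample is *realisable* if some concept of $\mathbf C$ agrees with it.

An *algorithm* $\mathcal A$ maps a realisable sample and a random seed, drawn independently of the sample, to a function $\mathcal A(S):\mathbf X\to\{0,1\}$. It is *proper* if $\mathcal A(S)$ always lies in $\mathbf C$, and *consistent* if $\mathcal A(S)$ always agrees with $S$.

**Definition 2.** An index $i$ is a *pivot* if $\mathcal A(S^{-i})\ne\mathcal A(S)$ as functions on $\mathbf X$, both being computed with the same seed. The *number of degrees of freedom* is $m$ minus the number of pivots. We write $K_{\mathcal A}(m)$ for the supremum of the expected number of pivots over realisable samples of size $m$.

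**Definition 3.** The *error* $\operatorname{err}_{\mathcal A}(m)$ is the supremum of $\Pr[\mathcal A(S)(x)\ne c(x)]$ over $c\in\mathbf C$ and distributions $P$ on $\mathbf X$. Here $x$ and the $m$ points of $S$ are drawn independently from $P$, and $S$ is labelled by $c$.

To avoid measurability questions we take $P$ countably supported. The error bounds below hold for any other $P$ for which the events concerned are measurable. By Markov's inequality, $\operatorname{err}_{\mathcal A}(m)\to0$ implies PAC learning.

**Example 1.** Let $\mathbf C$ consist of the singletons of a set with $m+1$ points, and let $S_x$ list all points except $x$ as negative, in a fixed order. A proper consistent algorithm returns $\{x\}$ on $S_x$. Deleting $y$ from $S_x$ gives the same sample as deleting $x$ from $S_y$, so at least one of these two deletions changes the output. Averaging over $x$ gives $K_{\mathcal A}(m)\ge m/2$.

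**Fact 1.** *If $\mathbf C$ shatters $d$ points, every consistent algorithm has $K_{\mathcal A}(d)\ge d/2$.*

**Proof.** Two labellings of these points that differ only at $i$ have different outputs, and they coincide once $i$ is deleted. So $i$ is a pivot of at least one of them. Average over all labellings. □

**Remark 1.** A stable compression scheme of size $k$ has at most $k$ pivots, because all the unretained examples can be deleted together. We only ask that non-pivots can be deleted one at a time.

For a deterministic consistent algorithm, a uniform bound on the pivots still yields a compression scheme: delete non-pivots until none is left. This argument fails for a bound that holds in expectation over the seed, and we do not claim that our algorithms compress.

The next lemma is the usual leave-one-out argument (see [6,11]). It charges one unit for each pivot and one for each misclassified example, as [3] does for its own count.

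**Lemma 1** (Basic Lemma). *Fix $P$ and $c$. Let $\varepsilon_n$ be the error probability of $\mathcal A$ at sample size $n$, and let $t_n$ be the expected number of sample points that it misclassifies. Then*
$$(n+1)\,\varepsilon_n\le t_{n+1}+K_{\mathcal A}(n+1).$$

**Proof.** Draw $S$ of size $n+1$. The left side is the expected number of indices $i$ with $\mathcal A(S^{-i})(x_i)\ne y_i$. Each such index is a pivot or is misclassified by $\mathcal A(S)$. □

Two sets are *neighbours* if they differ in exactly one element.

**Fact 2.** *Let $\mathcal E$ be a family of subsets of an $n$-element set, with VC dimension at most $d$.*

(i) *If $a\ge\max\{n,d\}$, then $|\mathcal E|\le(ea/d)^d$.*

(ii) *For all weights $W\ge0$ on $\mathcal E$,*
$$\sum_{\{E,E'\}\text{ neighbours}}\min\{W(E),W(E')\}\le d\sum_{E}W(E).$$

**Proof.** Part (i) is Sauer's lemma [19]. For (ii), every subfamily $\mathcal E'$ has at most $d|\mathcal E'|$ pairs of neighbours [14]. Apply this to $\{E:W(E)>u\}$ and integrate over $u>0$ (compare [13]). □

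**Notation.** A *weight function* is a nonzero, finitely supported $f:\mathbf C\to[0,\infty)$, and $\|\cdot\|$ is the $\ell_1$ norm. A *family of clocks* consists of independent exponential variables $\xi_h$, $h\in\mathbf C$, of mean 1. The *winner* of $f$ is the $h$ in its support that minimises $\xi_h/f(h)$. It has distribution $f/\|f\|$. The following coupling is well known; see [2].

**Fact 3.** *With the same clocks, the winners of $f$ and $f'$ differ with probability at most $\|f-f'\|/\|f\|$.*

**Proof.** A concept $h$ in both supports wins both races with probability
$$\Big(\sum_g\max\Big\{\frac{f(g)}{f(h)},\frac{f'(g)}{f'(h)}\Big\}\Big)^{-1}\ge\frac{\min\{f(h),f'(h)\}}{\sum_g\max\{f(g),f'(g)\}}.$$
Sum over $h$ and subtract from 1. □

## 3. Learning concepts with few pivots

### 3.1. Basic results

Fix a well-ordering of $\mathbf C$. For $\lambda,s\ge1$ put
$$w(t)=(1+t/s)^{-\lambda},\qquad \rho=e^{\lambda/s}.$$
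For every integer $t\ge1$,
$$w(t-1)\le\rho\,w(t),\qquad t\,\big(w(t-1)-w(t)\big)\le\rho\lambda\,w(t).\tag{1}$$
The first inequality holds because $w(t-1)/w(t)=(1+1/(s+t-1))^\lambda$. For the second, convexity gives $w(t-1)-w(t)\le\lambda w(t-1)/(s+t-1)$, and $t\le s+t-1$.

**Definition 4.** The *error set* of $h$ on a sample $S$ is $\{i:h(x_i)\ne y_i\}$, and $t_S(h)$ is its size. The *cells* of a nonempty $V\subseteq\mathbf C$ on $S$ are the classes of concepts of $V$ with the same error set. Set
$$f_{V,S}(h)=\begin{cases}w(t_S(h))&\text{if $h$ is the first element of a cell of $V$ on $S$,}\\0&\text{otherwise.}\end{cases}$$

The error sets form a family of VC dimension at most $d$, so Fact 2 applies to cells. Representing a cell by its first element is standard in sample compression, for example in [8]. Power weights were used for insensitive selection from a fixed list in [9].

**Lemma 2.** *For every nonempty $V\subseteq\mathbf C$ and every sample $S$, realisable or not,*
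$$\sum_i\|f_{V,S}-f_{V,S^{-i}}\|\le\rho(\lambda+d)\,\|f_{V,S}\|.$$

**Proof.** A cell on $S^{-i}$ is either a cell on $S$ or the union of two cells with error sets $E$ and $E\cup\{i\}$, where $i\notin E$.

In the first case the first element stays the same. Its weight changes only if the cell errs at $i$, and then by $w(t-1)-w(t)$, where $t$ is its number of errors.

In the second case let $t=|E|$. Two concepts of weights $w(t)$ and $w(t+1)$ are replaced by one of them, with weight $w(t)$. The change in norm is at most
$$w(t)+\big(w(t)-w(t+1)\big).$$
The bracket is a term of the first kind, for the cell that errs at $i$.

A cell with $t$ errors contributes $t$ terms of the first kind. By (1), all these terms add up to at most $\rho\lambda\|f_{V,S}\|$. The remaining terms are one for each pair of neighbours, and each is at most $\rho$ times the smaller weight in the pair. By Fact 2(ii) they add up to at most $\rho d\|f_{V,S}\|$. □

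**Theorem 1.** *Let $\mathcal A(S)$ be the winner of $f_{\mathbf C,S}$. This algorithm is proper and has at most $e^{\lambda/s}(\lambda+d)$ expected pivots on every sample. If $m\ge d$ and some concept makes $t^*$ errors on $S$, then*
$$\mathbb E\,t_S(\mathcal A(S))\le(s+t^*)(em/d)^{d/\lambda}.$$
*Consequently, for $m+1\ge d$,*
$$\operatorname{err}_{\mathcal A}(m)\le\frac{e^{\lambda/s}(\lambda+d)+s\,(e(m+1)/d)^{d/\lambda}}{m+1}.\tag{2}$$
*In particular, $\lambda=2d$ and $s=7d$ give $K_{\mathcal A}(m)\le4d$ and $\operatorname{err}_{\mathcal A}(m)\le16\sqrt{d/m}$ for all $m\ge1$.*

**Proof.** The bound on pivots follows from Lemma 2 and Fact 3.

Let $N$ be the number of cells, and let $t$ be the number of errors of the winner. Since $(s+t)^\lambda w(t)=s^\lambda$ and $\|f_{\mathbf C,S}\|\ge w(t^*)$,
$$\mathbb E\,(s+t)^\lambda=\frac{s^\lambda N}{\|f_{\mathbf C,S}\|}\le(s+t^*)^\lambda N.$$
Jensen's inequality and Fact 2(i) give the bound on errors, and the Basic Lemma gives (2).

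The last claim uses $3e^{2/7}<4$ and $4+7\sqrt e<16$. Its error bound is trivial for $m<d$. □

**Remark 2.** With weights $e^{-t}$, each error of the winner would contribute a constant to the bound on pivots, and there may be order $d\log(m/d)$ errors. With power weights, $t$ errors contribute about $\lambda/t$ each, whatever $t$ is.

### 3.2. Learning through a network of concepts

Theorem 1 leaves a small power of $m$ errors at a cost of $O(d)$ pivots. To iterate it, we need a concept that errs on a small power of the few examples missed so far, and also on a small power of the many others. A single weighting does not achieve this, because the number of cells on the large block can overwhelm the penalty on the small one.

We therefore choose a cell on the small block first. The large block affects this choice only through a small power of its total weight, as in nested logit models [16].

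For $0<\kappa\le1$ put $\Psi(f)=\|f\|^{\kappa-1}f$, so that $\|\Psi(f)\|=\|f\|^\kappa$.

**Fact 4.** *For all weight functions $f$ and $f'$, we have $\|\Psi(f)-\Psi(f')\|\le2\|f\|^{\kappa-1}\|f-f'\|$.*

**Proof.** Let $F=\|f\|$ and $F'=\|f'\|$. As $\kappa\le1$, it suffices to prove the bound with $\max\{F,F'\}^{\kappa-1}$, so we may assume $F\ge F'$. Write
$$\Psi(f)-\Psi(f')=F^{\kappa-1}(f-f')-(F'^{\kappa-1}-F^{\kappa-1})f'.$$
The last term has norm $F'^\kappa-F^{\kappa-1}F'\le F^{\kappa-1}(F-F')\le F^{\kappa-1}\|f-f'\|$. □

**Definition 5.** Let $3d\le a\le b$. A pair of samples $(A,B)$ is *$(a,b)$-admissible* if some concept agrees with both, and $\mathbf C$ has at most $(ea/d)^d$ cells on $A$ and at most $(eb/d)^d$ cells on $B$.

The two cell bounds hold when $|A|\le a$ and $|B|\le b$. Deleting an example preserves admissibility.

**Lemma 3.** *There is a rule $\mathrm{Sel}_{a,b}$, using one family of clocks, that returns a concept of $\mathbf C$ on every $(a,b)$-admissible pair and has the following properties.*

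(i) *The concept always makes at most $42d(a/d)^{1/4}$ errors on $A$ and at most $42d(b/d)^{1/4}$ errors on $B$.*

(ii) *The expected number of examples of $A$ or $B$ whose deletion changes the concept is at most $312d$.*

**Proof.** Take $s=\lambda=16d$, so that $\rho=e$. Put
$$\alpha=d\ln(ea/d),\qquad\beta=d\ln(eb/d),\qquad\kappa=\alpha/\beta.$$
Then $2<\alpha\le\beta$. Let $V$ range over the cells of $\mathbf C$ on $A$, and let $t_V$ be the number of errors of $V$ on $A$. Define
$$F_V=\|f_{V,B}\|,\qquad W_V=w(t_V)F_V^\kappa,\qquad g=\sum_Vw(t_V)\,\Psi(f_{V,B}).$$
Put $Z=\|g\|=\sum_VW_V$. A superscript $-z$ denotes the same object after deletion of the example $z$, with $a$ and $b$ unchanged.

*Deletions from $B$.* The cells $V$ do not change. Fact 4 and Lemma 2 give
$$\sum_{z\in B}\|g-g^{-z}\|\le\sum_Vw(t_V)\cdot2F_V^{\kappa-1}\cdot e(\lambda+d)F_V=2e(\lambda+d)Z.$$

*Deletions from $A$.* For each $z$, first raise the coefficient of every cell that errs at $z$ from $w(t_V)$ to $w(t_V-1)$. By (1), the total change over all $z$ is at most $e\lambda Z$.

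It remains to merge the pairs $V,V'$ whose error sets differ only at $z$. Both now have coefficient $w(t)$, where $t=\min\{t_V,t_{V'}\}$. Name them so that $F_V\ge F_{V'}$.

The functions $f_{V\cup V',B}$ and $f_{V,B}$ differ only on error sets on $B$ that occur in $V'$. Each such error set contributes at most twice its weight. Hence $\|f_{V\cup V',B}-f_{V,B}\|\le2F_{V'}$, and Fact 4 gives
$$\|\Psi(f_{V\cup V',B})-\Psi(f_{V,B})-\Psi(f_{V',B})\|\le4F_V^{\kappa-1}F_{V'}+F_{V'}^\kappa\le5F_{V'}^\kappa.$$
The merger therefore costs at most $5w(t)F_{V'}^\kappa\le5e\min\{W_V,W_{V'}\}$. By Fact 2(ii), all mergers cost at most $5edZ$. Altogether,
$$\sum_z\|g-g^{-z}\|\le e(3\lambda+7d)Z\le150dZ.\tag{3}$$

*Number of errors.* The cell containing a concept that agrees with both samples has $W_V\ge1$, so $Z\ge1$. There are at most $e^\alpha$ cells $V$, and each has $F_V\le e^\beta$, hence $F_V^\kappa\le e^\alpha$. Draw $h$ from $g/Z$, and let $V$ be its cell.

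- The event $w(t_V)<e^{-3\alpha}$ has probability at most $e^\alpha e^{-3\alpha}e^\alpha=e^{-\alpha}$.
- The event $F_V<e^{-2\beta}$ has probability at most $e^\alpha e^{-2\alpha}=e^{-\alpha}$.
- Given $V$ with $F_V\ge e^{-2\beta}$, the event $w(t_B(h))<e^{-4\beta}$ has probability at most $e^\beta e^{-4\beta}e^{2\beta}\le e^{-\alpha}$.

Since $3e^{-\alpha}<1/2$, with probability at least $1/2$ none of these events occurs. In that case
$$t_A(h)\le\tau_a:=16d(ea/d)^{1/4},\qquad t_B(h)\le\tau_b:=16d(eb/d)^{1/4}.$$

*The rule.* Let $\varphi(u)=\min\{1,\max\{0,2-u\}\}$ and
$$\chi(h)=\varphi(t_A(h)/\tau_a)\,\varphi(t_B(h)/\tau_b).$$
We have just shown that $\|\chi g\|\ge Z/2$. The rule returns the winner of $\chi g$. It makes fewer than $2\tau_a$ errors on $A$ and fewer than $2\tau_b$ on $B$, which proves (i).

Deleting $z\in A$ changes $\chi(h)$ only if $h$ errs at $z$ and $t_A(h)<2\tau_a+1$, and then by at most $1/\tau_a$. The same holds for $B$. Thus $\sum_z|\chi(h)-\chi^{-z}(h)|\le6$ for every $h$. With (3), this gives
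$$\sum_z\|\chi g-\chi^{-z}g^{-z}\|\le(150d+6)Z.$$
Fact 3 now gives (ii). □

We place copies of this rule on a grid, the architecture used in martingale boosting [15]. The numbers of examples are controlled on doubly exponential scales, a device that also occurs in the teaching and compression bounds of [18].

**Lemma 4.** *Let $r\ge1$ be an integer and let $R\ge1$. There is an algorithm $\mathcal N_{r,R}$, defined on the realisable samples on which $\mathbf C$ has at most $(eR^{2^r})^d$ cells, with the following properties. Its output is a boolean combination of $r^2$ concepts. It has at most $312dr^2$ expected pivots, and it always misclassifies at most $2d(42r)^2R$ examples.*

**Proof.** The network has a concept $h_{ij}$ at each node $(i,j)$, for $1\le i,j\le r$. A point $x$ starts at $(r,r)$. From $(i,j)$ it moves to $(i-1,j)$ if $h_{ij}(x)=0$, and to $(i,j-1)$ otherwise. It stops with label 0 when the first coordinate reaches 0, and with label 1 when the second does.

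Put $Q=(42r)^2$ and $a_i=d(QR)^{2^i}$ for $0\le i\le r$. Since $a_i/d\ge Q$,
$$r\cdot42d\,(a_{i+1}/d)^{1/4}=Q^{1/2}d\,(a_i/d)^{1/2}\le a_i.\tag{4}$$

Train the nodes in order of decreasing $i+j$, with an independent family of clocks at each node. Let $S_{ij}$ be the subsample that reaches $(i,j)$. If $i\le j$, apply $\mathrm{Sel}_{a_i,a_j}$ to its positive and negative parts. Otherwise apply $\mathrm{Sel}_{a_j,a_i}$ to its negative and positive parts.

*Admissibility.* We argue by induction along the training order. If $i=r$, the cell bound for the positive part follows from the assumption on the sample. If $i<r$, every positive example of $S_{ij}$ was misclassified at an earlier node with first coordinate $i+1$. There are at most $r$ such nodes, so Lemma 3(i) and (4) show that $S_{ij}$ has at most $a_i$ positive examples. The argument for the negative part is symmetric.

*Errors.* The same count for $i=0$ shows that at most $a_0$ positive examples receive label 0. Likewise, at most $a_0$ negative examples receive label 1.

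*Pivots.* In the run on $S$, call $z$ *active* at $(i,j)$ if it belongs to $S_{ij}$ and deleting it from $S_{ij}$ changes the concept selected there. The subsample $S_{ij}$ is independent of the clocks at $(i,j)$. By Lemma 3(ii), at most $312d$ examples are active at each node in expectation.

Suppose that $z$ is active nowhere. By induction along the training order, the run without $z$ presents each node with $S_{ij}$ less $z$, and selects the same concept. So $z$ is not a pivot. □

**Theorem 2.** *Let $\mathbf C$ have VC dimension at most $d$, and put $\ell(m)=\log_2\log_2(4+m/d)$. The following hold with absolute constants.*

(a) *There is a consistent algorithm $\mathcal A$ such that, for all $m\ge1$,*
$$K_{\mathcal A}(m)=O\big(d\,\ell(m)^2\big),\qquad \operatorname{err}_{\mathcal A}(m)=O\big(d\,\ell(m)^2/m\big).$$

(b) *For each $0<\gamma<1$ there is an algorithm $\mathcal A$ with $K_{\mathcal A}(m)=O(d\log^2(2/\gamma))$ for all $m$, and with $\operatorname{err}_{\mathcal A}(m)=O\big(\log^2(2/\gamma)\,(d/m)^{1-\gamma}\big)$ for $m\ge d$.*

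(c) *If $\mathbf C$ is finite, there is a consistent algorithm with $O\big(d\log^2(2+d^{-1}\log_2|\mathbf C|)\big)$ expected pivots at every sample size.*

**Proof.** The parameters of the network must rarely change when $m$ drops by one. Include in the seed a uniform $U\in[0,1]$, and put $J(m)=\lceil\ell(m)+U\rceil$. Then $J(m)\le\ell(m)+2$ and $m\le d\,2^{2^{J(m)}}$. Moreover,
$$\Pr[J(m)\ne J(m-1)]\le\ell(m)-\ell(m-1)\le2/m,$$
because $1/\ell'(x)=\ln2\cdot\ln(4+x/d)\cdot(4d+x)$. Declaring all $m$ examples pivots on this event adds at most 2 to the expected count. Write $J=J(m)$.

(a) Run $\mathcal N_{J,2}$, which is defined on the sample by Fact 2(i). Then reverse its output at the sample points that it misclassifies. The result is consistent.

If a deletion leaves $J$ and the network's output unchanged, and the deleted example was correctly classified, then the corrections are unchanged too. The expected number of pivots is therefore at most
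$$\big(312+4\cdot42^2\big)\,d\,(\ell(m)+2)^2+2.$$
The error bound follows from the Basic Lemma.

(b) Run $\mathcal N_{r,R}$ with $r=\lceil\log_2(4/\gamma)\rceil$ and $R=2^{2^{J-r}}$, without corrections. We have $R^{2^r}=2^{2^J}\ge m/d$ and $R\le(4+m/d)^\gamma$. Apply Lemma 4 and the Basic Lemma.

(c) Proceed as in (a), with the fixed value $r=\lceil\log_2(2+d^{-1}\log_2|\mathbf C|)\rceil$ in place of $J$. Lemma 4 applies to every realisable sample, since $|\mathbf C|\le2^{d2^r}$. □

**Remark 3.** Suppose that a uniformly chosen example is withdrawn from an arbitrary realisable sample. By (a), retraining with the same seed returns exactly the same function, except with probability $O(d\,\ell(m)^2/m)$.

## 4. How many pivots are needed?

### 4.1. Arbitrary algorithms

Fact 1 concerns consistent algorithms on small samples. The next theorem shows that neither large samples nor approximate hypotheses remove the need for order $d$ pivots. It uses the Ramsey method of [1].

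**Theorem 3.** *Let $\mathbf C_d$ consist of the functions $c:\mathbb N\to\{0,1\}$ for which the sequence $0,c(1),c(2),\dots$ changes value at most $d$ times. This class has VC dimension $d$. For every algorithm $\mathcal A$ and every $m\ge1$,*
$$K_{\mathcal A}(m)\ge d/2-(d+1)\operatorname{err}_{\mathcal A}(m).$$
*In particular, error at most $1/8$ requires at least $d/4$ expected pivots.*

**Proof.** Every labelling of $d$ points is realisable, and the labelling $1,0,1,\dots$ of $d+1$ increasing points is not. This gives the dimension.

Write $p(S,x)=\Pr[\mathcal A(S)(x)=1]$ and fix $\eta>0$. For $n\in\{m-1,m\}$, colour each set of $n+1$ integers by the list of values $\lfloor p(S,x)/\eta\rfloor$. The list runs over all ways of arranging the integers as a realisable sample of size $n$ and one test point.

By Ramsey's theorem there is an infinite set $H$ on which both colourings are constant. Within $H$, moving the test point without crossing a sample point changes $p$ by at most $\eta$.

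Let $H'$ contain every second element of $H$. Take a realisable $S$ with $m$ distinct points in $H'$, and let $\pi_i$ be the probability that $i$ is a pivot. Suppose that $u,u'\in H$ lie outside $S$ and that $x_i$ is the only sample point between them. Comparing with $S^{-i}$ gives
$$|p(S,u)-p(S,u')|\le2\pi_i+\eta.$$
Every gap between sample points contains an element of $H$. Hence, for all $z_0<\dots<z_d$ in $H$ outside $S$,
$$\sum_{k=1}^d|p(S,z_k)-p(S,z_{k-1})|\le2K_{\mathcal A}(m)+(m+d)\eta.\tag{5}$$

Let $P$ be uniform on $d+1$ consecutive blocks of $N$ elements of $H'$, labelled $0,1,0,\dots$ in turn. As $N\to\infty$, the sample points are distinct with probability tending to 1. So some sample with distinct points has conditional error at most $\operatorname{err}_{\mathcal A}(m)+o(1)$.

For this sample, let $z_k$ be an unsampled point of block $k$ with least error probability. These $d+1$ error probabilities add up to at most $(d+1)\operatorname{err}_{\mathcal A}(m)+o(1)$. The left side of (5) is therefore at least $d-2(d+1)\operatorname{err}_{\mathcal A}(m)-o(1)$. Let $N\to\infty$ and then $\eta\to0$. □

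### 4.2. Proper algorithms

Classes of small sets are the usual obstacle to proper learning [4,7]. We combine them with a Dirichlet prior, under which any accurate proper hypothesis looks better on the sample than it is. By the Basic Lemma, this difference must be paid for in pivots.

**Theorem 4.** *Fix $d\ge1$ and $0<\gamma_0<1$. Let $L=L(m)\to\infty$, with $L\le m^{\gamma_0}$ for large $m$. For each large $m$ there is a finite class of VC dimension $d$ with the following property. Every proper algorithm with $\operatorname{err}_{\mathcal A}(n)\le L/m$ for all $m\le n\le2m$ satisfies*
$$\max_{n\le2m}K_{\mathcal A}(n)\ge(1-o(1))\,d\Big(\frac{\ln m}{\ln L}-1\Big),$$
*where the $o(1)$ term, as $m\to\infty$, does not depend on the algorithm.*

**Proof.** Put $k=\lceil m/(L\ln L)\rceil$. The class consists of all $d$-element subsets of a set of $k+d$ points. It has VC dimension $d$ once $k\ge d$.

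Let $K$ be the maximum in the statement. Fix $0<\eta<1$ and put
$$\theta_0=\frac{\ln m}{\ln L}-1,\qquad\theta=(1-\eta)\theta_0,\qquad M=\theta k.$$
Note that $\theta$ is bounded away from 0.

Choose the target $D$ uniformly from the class. Choose $P$ from the Dirichlet distribution with all parameters equal to $\theta$ on the $k$ points outside $D$. All examples are then negative.

Let $h_n$ be the hypothesis at sample size $n$. Let $\varepsilon_n$ and $t_n$ be as in the Basic Lemma, now also averaged over $D$ and $P$, and let $u_n=\mathbb E|h_n\cap D|$.

*The bias.* Given $D$ and the sample, a point outside $D$ that was seen $j$ times has expected mass $(\theta+j)/(M+n)$. Summing over $h_n\setminus D$ gives
$$(M+n)\,\varepsilon_n=\theta(d-u_n)+t_n.$$
Let $u=\max_{n\le2m}u_n$. Substitute this identity at size $n+1$ into the Basic Lemma. For $m\le n<2m$ we obtain
$$K-\theta(d-u)+ML/m\ge(n+1)(\varepsilon_n-\varepsilon_{n+1}).$$
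Divide by $n+1$ and sum over $n$. The right sides add up to at least $-L/m$, and $\sum_{n=m}^{2m-1}1/(n+1)\ge1/2$. Hence
$$K\ge\theta(d-u)-(M+2)L/m.\tag{6}$$
By the choice of $k$, the last term is $o(\theta)$. It remains to show that $u=o(1)$.

*The target stays hidden.* The probability of a given sequence of examples is the same for every $D$ that avoids it. So, given the sample and the seed, $D$ is uniform among the $d$-subsets of the unseen points. Let $Y$ be the number of points outside $D$ that are still unseen after $2m$ draws. Then
$$u\le\mathbb E\,\frac{d^2}{d+Y}.$$

A given point outside $D$ is unseen with probability
$$q=\prod_{j=0}^{2m-1}\Big(1-\frac{\theta}{M+j}\Big).$$
For two points, $\theta$ is replaced by $2\theta$ in the numerators, and the product is at most $q^2$. Thus $\operatorname{Var}Y\le\mathbb EY=kq$.

For large $m$ we have $M-\theta-1\ge M/2$, and so
$$-\ln q\le\sum_{j=0}^{2m-1}\frac{\theta}{M-\theta+j}\le\theta\ln\Big(1+\frac{4m}{M}\Big)\le\theta\,(1+o(1))\ln L.$$
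Since $\ln k\ge\theta_0\ln L-\ln\ln L$, it follows that
$$\ln(kq)\ge(\eta-o(1))\,\theta_0\ln L-\ln\ln L\to\infty.$$
By Chebyshev's inequality $Y\to\infty$ in probability, so $u=o(1)$.

Now (6) gives $K\ge(1-\eta-o(1))\,d\theta_0$. The class does not depend on $\eta$, which was arbitrary. □

**Corollary 1.** *For $0<\gamma<1$, let $K^*(d,\gamma)$ be the infimum of the numbers $K$ with the following property. For some constant $c=c(d,\gamma,K)$, every class of VC dimension at most $d$ has a proper algorithm with $K_{\mathcal A}(m)\le K$ and $\operatorname{err}_{\mathcal A}(m)\le c\,m^{\gamma-1}$ for all $m\ge1$. Then*
$$\frac d\gamma-d\;\le\;K^*(d,\gamma)\;\le\;\frac d\gamma+d.$$

**Proof.** For the upper bound, take $\lambda=d/\gamma$ in Theorem 1, with $s$ arbitrarily large but independent of $m$. For the lower bound, take $L=c\,m^\gamma$ in Theorem 4. □

**Remark 4.** Fix $d$ and take $L=(\ln m)^p$ with $p>0$ in Theorem 4. In the worst case over classes, a proper algorithm with error $(\ln m)^p/m$ at sizes $m$ to $2m$ needs at least $(1-o(1))\,d\ln m/(p\ln\ln m)$ pivots. For large $m$, Theorem 2(a) attains a smaller error on every class with $O(d(\log\log m)^2)$ pivots.

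## 5. Conclusions

When the points that hold a hypothesis in place are identified by deletion and counted in expectation, the VC dimension determines, up to a constant factor, how many are needed for PAC learning in the worst case. Within the concept class, the rate $m^{\gamma-1}$ costs about $d/\gamma$ of them. A small network of concepts lowers this to $O(d\log^2(2/\gamma))$. With a few corrections, such a network fits the sample exactly and leaves $m-O(d(\log\log m)^2)$ degrees of freedom on average.

For consistent algorithms, the gap between $d/2$ and $O(d(\log\log m)^2)$ remains open. Our algorithms enumerate cells and find their first elements, so their efficient implementation is also open. Finally, we use randomisation throughout. By Remark 1, a deterministic version of Theorem 2(a) would improve the known sample compression bounds for a wide range of $m$.
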